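# Quantization Implied by Truncated Quadratic Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study images estimated by globally minimizing a quadratic data term plus a truncated quadratic penalty on the differences between adjacent pixels. For signals, Nikolova proved that such differences avoid an interval around the truncation point $\theta$. We ask whether other intervals are forbidden too. For images of bounded contrast, in the limit of high resolution, there are infinitely many, and we determine all of them.**

**Our main result states that every difference of order $\theta$ approaches $\theta$ times an element of an explicit countable set. This set is independent of the data, the observation operator, and the parameters. Each of its elements is attained in the limit. In particular, the exact limiting thresholds are $\theta\sqrt{\sqrt2-1}$ and $\theta\sqrt{\sqrt2+1}$. The proof classifies the limits of global minimizers at the scale of the pixels: near a loose end, every contour is exactly straight and carries the same profile.**

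***Index Terms*—Crack tip, edge detection, Mumford–Shah functional, quantization, regularized estimation, thresholding, weak membrane.**

## I. Introduction

We consider the estimation of an image $x$, defined on a rectangle $\Omega$ of pixels, from data $y$ acquired through a linear operator $A$. The pixels are the unit squares whose corners, called *nodes*, lie in $\mathbb Z^2$. Their sides are called *links*. For an oriented link $e$, let $dx(e)$ be the value of $x$ on its left minus the value on its right. The estimator is

$$\hat x\in\arg\min_x\mathcal E(x,y) \tag{1}$$

$$\mathcal E(x,y)=\|Ax-y\|^2+\sum_e\varphi(dx(e)) \tag{2}$$

$$\varphi(t)=\min\{\lambda^2t^2,\alpha\},\qquad \theta:=\sqrt\alpha/\lambda. \tag{3}$$

The sum counts once each link separating two pixels of $\Omega$. We normalize the problem so that the columns of $A$ have norm at most one. A link with $|d\hat x(e)|\ge\theta$ is a *jump*, and the jumps form the contours of $\hat x$. An *end* is a node interior to $\Omega$ that belongs to exactly one jump.

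This is the weak membrane of Blake and Zisserman [2]. For its one-dimensional version, Nikolova [1] showed that the differences of a global minimizer avoid an interval around $\theta$, whatever the data, and left more general families of differences for future work. Related separation properties were obtained in [3] and [4]. Results of this kind exhibit one forbidden interval. Our question is whether it is the only one: *which values can a difference of a global minimizer actually take?*

We answer this as $\eta\to0$ under the hypothesis

$$\lambda\ge1/\eta,\qquad |d\hat x(e)|\le\eta\sqrt\alpha\quad\text{for every }e. \tag{4}$$

If $A=I$, truncation shows that $\hat x$ lies between the extreme values of $y$. The second condition then follows from $\max y-\min y\le\eta\sqrt\alpha$. Discretizing the Mumford–Shah functional with mesh $1/n$ makes both $\lambda$ and $\alpha$ proportional to $n$ [5]. Thus (4) holds, with $\eta=O(n^{-1/2})$, whenever a picture with values in $[0,1]$ is denoised at high resolution.

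The closest earlier work comes from two directions.

- For the continuous isotropic functional, Bonnet [6] classified the entire minimizers with connected contours, and Bonnet and David [7] proved that the crack tip is minimal. The Mumford–Shah conjecture was recently proved in [8] and [9]. These theorems do not describe individual pixels, and that information is lost in the anisotropic $\Gamma$-limit of (2) found in [5].
- In lattice mechanics, Slepyan [10] solved the problem of a *prescribed* straight crack. The profile of Section II and its constant $\sqrt2-1$ come from that theory; see also [11]. Locally stable straight cracks are constructed, for smooth potentials, in [12] and [13].

Our contribution is to show that global minimality selects this one profile, with one amplitude, among all possible contours. No assumption is made on their connectedness, shape, or branching. The differences are consequently quantized.

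### A. Organization of the Paper

Section II defines the profile. Section III states the quantization and the classification behind it. Section IV shows that the result is sharp, and Section V concludes. The proofs are in Appendixes B–D. They rely on an electrostatic representation developed in Appendix A.

## II. The Reference Profile

Let $\Delta f(p)=\sum_{p'\sim p}[f(p')-f(p)]$ be the Laplacian on the nodes, and let $\mathbf e_1,\mathbf e_2$ be the unit coordinate vectors. The potential kernel

$$a(p)=\frac1{4\pi^2}\iint_{[-\pi,\pi]^2}\frac{1-\cos(p\cdot\phi)}{4-2\cos\phi_1-2\cos\phi_2}\,d\phi$$

satisfies $\Delta a=\delta_0$. Put $\gamma=\sqrt{\sqrt2-1}$ and $\rho=\gamma^4=3-2\sqrt2$, and define $q_k^*$ and $V$ by

$$\sum_{k\ge0}q_k^*z^k=\frac1\gamma\sqrt{\frac{1-\rho z}{1-z}} \tag{5}$$

$$V(p)=\sum_{k\ge0}q_k^*\,[a(p+k\mathbf e_1)-a(k\mathbf e_1)]. \tag{6}$$

Let $K^*$ be the half-line formed by the links $[-k\mathbf e_1,-(k+1)\mathbf e_1]$, $k\ge0$. The *reference profile* is

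$$t^*(e)=\begin{cases}q_0^*+\dots+q_k^*,&\text{if }e=[-k\mathbf e_1,-(k+1)\mathbf e_1]\in K^*\\ |V(p)-V(p')|,&\text{if }e=[p,p']\notin K^*.\end{cases} \tag{7}$$

We write $\Sigma$ for the set of its values, together with zero.

*Proposition 1:* The set $\Sigma$ is closed and countable, and has no positive accumulation point. Along $K^*$, the values of $t^*$ increase strictly from $1/\gamma$ to infinity. Elsewhere $t^*\le\gamma$, with equality on $[0,\mathbf e_1]$.

*Example 1:* Expanding (5), and (11) below, gives the profile on the horizontal axis. The links are numbered outward from the origin.

| Link | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| On $K^*$ | 1.5538 | 2.1974 | 2.7077 | 3.1399 |
| Ahead of $K^*$ | 0.6436 | 0.3770 | 0.2761 | 0.2264 |

Thus $\Sigma$ has a gap between $0.6436$ and $1.5538$, another between $1.5538$ and $2.1974$, and so on. △

## III. Values That a Difference Can Take

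*Theorem 1:* For every $\varepsilon>0$ there is $\eta>0$ with the following property. For any $\Omega,A,y,\alpha,\lambda$, any global minimizer $\hat x$ satisfying (4), and any link $e$,

$$\text{either}\quad \operatorname{dist}\!\left(\frac{|d\hat x(e)|}{\theta},\Sigma\right)<\varepsilon\quad\text{or}\quad\frac{|d\hat x(e)|}\theta>\frac1\varepsilon.$$

So every compact interval that misses $\Sigma$ is forbidden once $\eta$ is small. The next statement locates the values in $\Sigma$ within the image.

*Theorem 2:* For every $\varepsilon>0$ there is $\eta>0$ with the following property. Let $p$ be an end of a global minimizer $\hat x$ satisfying (4). Then $p$ is farther than $1/\varepsilon$ from the border of $\Omega$, and there is an isometry $\iota$ of $\mathbb Z^2$ with $\iota p=0$ such that

$$\big|\,|d\hat x(e)|-\theta\,t^*(\iota e)\big|<\varepsilon\theta$$

for all links within distance $1/\varepsilon$ of $p$.

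For $\varepsilon<1-\gamma$, the jumps in this neighborhood therefore form exactly a horizontal or vertical segment. Both theorems follow from a classification of limits.

*Proposition 2:* Let $\hat x_n$ be global minimizers satisfying (4) with $\eta_n\to0$. The rectangles, operators, data, and parameters may all depend on $n$. Extend $u_n=\hat x_n/\theta_n$ to the plane by successive reflections across the sides of its rectangle. Then, along a subsequence, one of the following holds.

a) For every link $e$, $|du_n(e)|$ tends to zero or to infinity.

b) There is an isometry $\iota$ of $\mathbb Z^2$ such that $|du_n(e)|\to t^*(\iota e)$ for every link $e$.

*Remark 1:* The proof borrows three ideas. Finite pieces of contour are excluded by translating them, as in Deangelis [8]; a dipole argument replaces his unique continuation, which fails on the grid. Large scales are controlled by a form of Bonnet's monotonicity formula [6]. Bends are removed using the classical fact that stretching a set increases its logarithmic capacity [14].

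These ideas leave open the possibility of side branches a few pixels long. Such branches are invisible at large scales, and a tree cannot in general be laid on a segment of equal length without bringing some of its points closer. Step 7 of Appendix C overcomes this by filtering the charges along the tree and rearranging the filtered values. △

## IV. Sharpness

The preceding statements would leave $\Sigma$ unattained if global minimizers had no ends. Ends do occur, already for denoising in the Mumford–Shah scaling.

*Theorem 3:* There are positive integers $k,L$ with the following property. For every large integer $\lambda$, take $A=I$, $\alpha=\lambda/(2L)$, and a rectangle of $2kL\lambda\times6L\lambda$ pixels. Then there are data with values in $[0,1]$ for which a global minimizer has an end.

Let $\Sigma_\eta$ be the set of all ratios $|d\hat x(e)|/\theta$ arising from global minimizers with $A=I$, $\lambda\ge1/\eta$, and $\max y-\min y\le\eta\sqrt\alpha$. Theorems 1–3 give the answer to our question:

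$$\bigcap_{\eta>0}\overline{\Sigma_\eta}=\Sigma. \tag{8}$$

In particular, as $\eta\to0$, the best lower and upper thresholds valid for this class, divided by $\theta$, converge to $\gamma$ and $1/\gamma$. Their ratio tends to $1+\sqrt2$.

## V. Conclusion

At high resolution, the interval that separates smooth differences from jumps is one of infinitely many forbidden intervals. The admissible values are those of a single profile, which appears at every loose end of a contour.

The results are asymptotic. Their proofs use compactness and give no rate for $\eta$ in terms of $\varepsilon$. We make no claim for images that violate (4).

## Appendix A: Electrostatic Representation

### A. Notation

A *field* is an antisymmetric function on oriented links. Put $\nabla f(p,p')=f(p')-f(p)$ and $\operatorname{div}\xi(p)=\sum_{p'\sim p}\xi(p,p')$. A finitely supported field has zero divergence if and only if it equals $dz$ for a finitely supported image $z$.

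A function $\mu$ on the nodes is *balanced* if it has finite support and zero sum. For such $\mu$ write

$$I(\mu',\mu)=-\langle\mu',a*\mu\rangle,\qquad I(\mu)=I(\mu,\mu).$$

We use the following standard facts [15]. On $\mathbb Z^2$, bounded subharmonic functions and harmonic functions of sublinear growth are constant. Moreover,

$$a(p)=\tfrac1{2\pi}\log|p|+\text{const}+O(|p|^{-2}). \tag{9}$$

For balanced $\mu$ this gives $a*\mu=O(1/|p|)$ and

$$I(\mu)=\|\nabla(a*\mu)\|^2=\inf\{\|\xi\|^2:\ \xi\text{ finitely supported},\ \operatorname{div}\xi=\mu\}. \tag{10}$$

The first equality is summation by parts. For the second, the element of least norm in the closure of the admissible fields is orthogonal to every $dz$, so it is a gradient. Its difference from $\nabla(a*\mu)$ has square-summable harmonic components and vanishes.

### B. Two Properties of the Kernel

*Lemma 1:* If $\|p\|_\infty\le\|p'\|_\infty$ and $\|p\|_1\le\|p'\|_1$, then $a(p)\le a(p')$. Equality requires that $p'$ be the image of $p$ under a symmetry of the square.

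*Proof:* Let $p\mapsto\tilde p$ be the reflection in a line $p_1=k+\frac12$ or $p_1-p_2=k+1$, with $k\ge0$. The function $a(\tilde p)-a(p)$ is odd under this reflection and tends to zero at infinity. On the side of the origin its Laplacian is $-\delta_0$, so it is positive there.

Hence, in the first quadrant, $a$ increases strictly when one unit is added to a coordinate, or transferred from the smaller coordinate to the larger. Up to symmetry, such moves lead from $p$ to $p'$. ∎

Write $a_k=a(k\mathbf e_1)$. We identify a sequence $(\nu_k)_{k\in\mathbb Z}$ with charges $\nu_k$ at the nodes $-k\mathbf e_1$. Define

$$c(z)=\sum_{k\ge0}c_kz^k=\frac{\gamma}{\sqrt{(1-z)(1-\rho z)}},\qquad c_k=0\ \text{ for }k<0. \tag{11}$$

*Lemma 2:* Let $b_k\ge0$ vanish for $k<0$, and suppose that its sums over $r$ consecutive indexes are at most $C\sqrt r$. Put $m=c*b$.

i) For every balanced sequence $\nu$,
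$$I(\nu)=\|c*\nu\|^2,\qquad I(b,\nu)=\langle m,c*\nu\rangle.$$

ii) Let $g$ be a balanced sequence supported in $k\ge k_0$. There are balanced sequences $\nu$, supported in $k\ge k_0$ and satisfying $\nu_{k_0}=g_{k_0}/\gamma$, along which
$$I(\nu)\to\|g\|^2,\qquad I(b,\nu)\to\langle m,g\rangle.$$

iii) For $i,j\ge1$,
$$G_{ij}:=\sum_{k=1}^{\min(i,j)}c_{i-k}c_{j-k}>a_{i+j}-a_{|i-j|}. \tag{12}$$

*Proof:* Integrating out $\phi_2$ in the definition of $a$ gives

$$a_k=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos k\phi}{\sqrt{(2-2\cos\phi)(6-2\cos\phi)}}\,d\phi=\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos k\phi)\,|c(e^{i\phi})|^2d\phi.$$

We have $c_k=O(k^{-1/2})$, so $m_k=O(\log k)$. The coefficients of $1/c$ and of $(1-z)c$ are $O(k^{-3/2})$. They belong to the convolution algebra $\mathcal A$ with norm $\sum(1+|k|)^{1/4}|f_k|$.

For balanced $\nu$ it follows that $c*\nu\in\mathcal A$, and Fourier expansion yields

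$$I(\delta_j,\nu)=\sum_kc_{k-j}(c*\nu)_k.$$

Summing against $\nu_j$ or $b_j$ proves i). All the sums converge absolutely.

For ii), $g(z)/(1-z)$ is a Laurent polynomial, so $P=g/[(1-z)c]$ belongs to $\mathcal A$. Take $\nu=(1-z)P_N$, where $P_N$ are the partial sums of $P$. Then $c*\nu\to g$ in $\mathcal A$, and i) applies.

For iii), suppose $i\le j$. Applying i) with $b=\delta_0$ and $\nu=\delta_{j-i}-\delta_{j+i}$ gives

$$G_{ij}-(a_{i+j}-a_{j-i})=\sum_{k\ge0}(c_kc_{k+i+j}-c_{k+i}c_{k+j}).$$

Now $c_k=\frac\gamma\pi\int_\rho^1t^k[(1-t)(t-\rho)]^{-1/2}dt$. This moment sequence is strictly log-convex, so every term is positive. ∎

### C. Limits of Minimizers

Consider the sequence in Proposition 2 and put $M_n=\eta_n\lambda_n\ge1$. Then $|du_n|\le M_n=o(\lambda_n)$. We claim that, for images $z_n=O(M_n)$ supported in a fixed finite set,

$$\liminf_n\sum_e\Big[\min\{1,(du_n+dz_n)^2\}-\min\{1,(du_n)^2\}\Big]\ge0. \tag{13}$$

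To see this, let $r=A^T(A\hat x-y)$. Subtracting $r_i$ from pixel $i$ lowers the data term by at least $r_i^2$, so minimality gives $r_i^2\le4\alpha$. Adding $\theta z_n$ therefore changes the data term by at most

$$\alpha\big(4\|z_n\|_1/\lambda+\|z_n\|_1^2/\lambda^2\big)=o(\alpha).$$

Apply minimality in each of the boundedly many mirror copies of $\Omega$ that meet the support. Links between copies have $du_n=0$ and contribute nonnegative terms. This proves (13).

Pass to a subsequence along which each link is eventually a jump or eventually not a jump. Let $K$ be the set of links of the first kind. Write $du_n=\sigma_n+s_n$, where $s_n$ is the restriction to $K$. We may assume that $\sigma_n\to\sigma$ pointwise, with $|\sigma|\le1$.

Varying one pixel in (13) shows that $\sigma$ has zero circulation around that pixel. Hence $\sigma=\nabla v$, where $v$ is constant on each component of $K$. Since $\operatorname{div}du_n=0$, the *charge* $q:=\Delta v$ satisfies

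$$q=-\lim\operatorname{div}s_n,\qquad q=0\text{ off }K,\qquad |q|\ge1\text{ at each leaf of }K. \tag{14}$$

Here a leaf is a node of degree one. For balanced $\mu$ put

$$W(\mu)=I(\mu)-2\langle v,\mu\rangle.$$

*Lemma 3:*

i) Let $K'$ differ from $K$ by finitely many links. Let $\tau_n=O(M_n)$ be fields supported in a fixed finite set, such that $s_n+\tau_n$ vanishes off $K'$ and $-\operatorname{div}\tau_n\to\mu$. Then
$$|K\setminus K'|-|K'\setminus K|\le W(\mu).$$

ii) Let $S\subset K$ be finite. Let $S'$ be a finite connected set of links containing every node common to $S$ and $K\setminus S$. Let $\mu$ be balanced. At nodes not on $S'$, suppose that $\mu=-q$ on $S$ and $\mu=0$ off $S$. Then
$$|S|-|S'|\le W(\mu).$$

*Proof:* For i), take any finitely supported $\xi$ with divergence $\mu$. Correct it along a fixed finite tree to obtain $\xi_n\to\xi$ with $\operatorname{div}\xi_n=-\operatorname{div}\tau_n$. Then $\xi_n+\tau_n=dz_n$ with $z_n$ admissible in (13), and

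$$\min\{1,(du_n+dz_n)^2\}\le(\sigma_n+\xi_n)^2+\mathbb 1_{K'}.$$

Thus $|K\setminus K'|-|K'\setminus K|\le\|\xi\|^2+2\langle\nabla v,\xi\rangle=\|\xi\|^2-2\langle v,\mu\rangle$. Conclude by (10).

For ii), take $K'=(K\setminus S)\cup S'$. Let $\tau_n$ be $-s_n\mathbb 1_S$ plus a field on a spanning tree of $S'$, chosen so that $-\operatorname{div}\tau_n=\mu$ at all nodes of $S'$ but one. Off $S'$ we have $-\operatorname{div}\tau_n\to\mu$ by (14). The same holds at the remaining node, because both sides have zero sum. ∎

## Appendix B: Proofs Relevant to Section II

### A. Proof of Proposition 1

The square root in (5) equals $\exp\sum_{n\ge1}(1-\rho^n)z^n/(2n)$. Its coefficients are positive and bounded by those of $(1-z)^{-1/2}$. Hence $q_0^*=1/\gamma$, $0<q_k^*\le1/(2\gamma)$ for $k\ge1$, and $q_k^*=O(k^{-1/2})$. Letting $z\uparrow1$ gives $\sum q_k^*=\infty$. This proves the assertion along $K^*$.

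By (9), $|\nabla V(p)|\le C\sum_kq_k^*/(1+|p+k\mathbf e_1|)$, which tends to zero at infinity. So $\Sigma$ is closed and has no positive accumulation point.

Since $c*q^*=1$ on $k\ge0$, Lemma 2 i) gives $V((k+1)\mathbf e_1)-V(k\mathbf e_1)=c_k$ for all $k\in\mathbb Z$. Thus $V=0$ on $K^*$ and $V(\mathbf e_1)=\gamma$. From $\Delta V=q^*$ and symmetry,

$$V(\pm\mathbf e_2)=\gamma/\sqrt2,\qquad V(-k\mathbf e_1\pm\mathbf e_2)=q_k^*/2<\gamma\quad(k\ge1).$$

The function $V(\cdot+\mathbf e_i)-V$ tends to zero at infinity. It is harmonic except where the corresponding link touches $K^*$, and there its modulus is at most $\gamma$. The maximum principle finishes the proof. ∎

## Appendix C: Proofs Relevant to Section III

### A. Proof of Proposition 2

We determine the objects $K,v,q$ of Appendix A.

*Step 1: Growth.* Replace $u_n$ by one of its values throughout a square of side $2r$. By (13), the sum of $\sigma^2+\mathbb 1_K$ over the interior links of the square is at most $8r$. Morrey's lemma, applied to the piecewise affine interpolation of $v$, gives

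$$|v(p)-v(p')|\le C|p-p'|^{1/2}. \tag{15}$$

The same bound shows that $K$ contains at most eight disjoint *rays*, by which we mean one-sided infinite simple paths.

*Step 2: $K$ is a forest without finite components.* If a link $e$ lay on a cycle of $K$, a circulation around that cycle would cancel $s_n(e)$. Lemma 3 i) would give $1\le W(0)=0$.

Suppose that $F$ is a finite component. By (14), the restriction $q_F$ of $q$ to $F$ is balanced and nonzero. Put $f=a*q_F$ and $\psi=v-f$, so that $\Delta\psi=0$ on $F$.

For each of the four unit vectors $h$, translate $F$ and $s_n\mathbb 1_F$ by $h$. The number of links does not increase. With $\mu_h=q_F(\cdot-h)-q_F$, Lemma 3 i) and the translation invariance of $I$ give

$$0\le W(\mu_h)=-2\sum_pq_F(p)[\psi(p+h)-\psi(p)].$$

The four right-hand sides add up to zero, so each vanishes.

We may also add an arbitrary constant field on any one link of $(K\setminus F)\cup(F+h)$. The first variation of $W$ at $\mu_h$ must then vanish. Hence $v+a*\mu_h=\psi+f(\cdot-h)$ has zero gradient on these links. Since $\nabla(\psi+f)=0$ on $K$, we obtain

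$$\nabla[\psi(\cdot+h)-\psi]=0\ \text{ on }F,\qquad \nabla[f(\cdot-h)-f]=0\ \text{ on }K\setminus F. \tag{16}$$

The first relation shows that $\psi(p)=\omega\cdot p+\text{const}$ on $F$, for some vector $\omega$. Therefore

$$0<I(q_F)=\langle\psi,q_F\rangle=\omega\cdot P,\qquad P:=\sum_pq_F(p)\,p,$$

and $P\ne0$.

By (9), $Rf(Rz)\to-P\cdot z/(2\pi|z|^2)$ locally uniformly away from zero. For discrete harmonic functions, such convergence implies convergence of all difference quotients [16]. The Hessian of the limit is invertible at every $z\ne0$. So the second relation in (16) cannot hold for both $h=\mathbf e_1$ and $h=\mathbf e_2$ on distant links, and $K$ is finite.

Then $v-a*q$ is constant by (15), and $I(q)=-\langle v,q\rangle$. This is zero, since on each component $v$ is constant and $q$ is balanced. Thus $q=0$, a contradiction.

*Step 3: $v$ is constant on $K$.* Any two infinite connected sets $C_1,C_2$ carry finitely supported probability vectors $\nu_1,\nu_2$ with $I(\nu_1-\nu_2)$ arbitrarily small. Indeed, for $r_0\le r\le R$, send a mass proportional to $1/r$ from $C_1$ to $C_2$ along the square $\|p\|_\infty=r$. The resulting field has squared norm at most $8/\sum_{r_0}^Rr^{-1}$, and (10) applies.

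Let $C_1,C_2$ be components of $K$ on which $v$ equals $v_1,v_2$. Join them by a fixed path of $l$ links. Lemma 3 i) gives

$$-l\le t^2I(\nu_1-\nu_2)-2t(v_1-v_2)\qquad\text{for all }t\in\mathbb R.$$

Hence $v_1=v_2$, and we normalize $v=0$ on $K$. If $K$ is empty, $v$ is constant by (15), and we take $v=0$.

Suppose that $v\equiv0$. Then $K$ has no leaves, so each $e\in K$ separates two infinite subtrees $C_1,C_2$. If a subsequence of $s_n(e)$ had a finite limit $s$, we could cancel it by a flow in $K$ between $\nu_1$ and $\nu_2$. Lemma 3 i) would give $1\le s^2I(\nu_1-\nu_2)$, which is false for suitable $\nu_i$. So alternative a) holds.

From now on $v\not\equiv0$, and we place the origin on $K$.

*Step 4: Behavior at large scales.* After a change of sign, $w=\max(v,0)$ is not identically zero. It is subharmonic and vanishes on $K$, so it is unbounded. Testing $\Delta w$ against a smooth cutoff and using (15) gives

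$$\sum_{|p'-p|\le r}\Delta w(p')\le C\sqrt r\qquad(r\ge1). \tag{17}$$

Consequently

$$U(z)=\frac1{2\pi}\sum_{p'}\Delta w(p')\,\big(\log^+|z-p'|-\log^+|p'|\big)$$

is a Lipschitz subharmonic function on $\mathbb R^2$ with sublinear growth. By (9), it differs by a bounded amount from the series

$$\sum_{p'}\Delta w(p')\,[a(p-p')-a(p')]. \tag{18}$$

This series equals $w(p)$, because the difference is harmonic, sublinear, and zero at the origin. For a large constant $C$, the function $Y=\max(U-C,0)$ is therefore subharmonic, vanishes on the links of $K$, and stays within a bounded distance of $w$.

For a node $p$ of $K$, put $D_p(r)=\int_{B(p,r)}|\nabla Y|^2$. Subharmonicity gives $D_p(r)\le\int_{\partial B(p,r)}Y\,\partial_rY$ for almost every $r$. Hence

$$r\Big(\frac{D_p}r\Big)'\ge\int_{\partial B(p,r)}\Big(\partial_rY-\frac Y{2r}\Big)^2+\int_{\partial B(p,r)}\Big((\partial_{\rm tan}Y)^2-\frac{Y^2}{4r^2}\Big). \tag{19}$$

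Every such circle meets $K$, so the last integral is nonnegative by Wirtinger's inequality. Thus $D_p(r)/r$ is nondecreasing. Caccioppoli's inequality reads

$$D_p(r)\le C\sup_{B(p,2r)}Y^2. \tag{20}$$

It follows that $D_0(r)/r$ has a finite positive limit. Both integrals in (19) are therefore integrable at infinity against $dr/r$.

By (15), any sequence $R\to\infty$ has a subsequence along which $R^{-1/2}Y(Rz)$ converges locally uniformly, and weakly in $H^1_{\rm loc}$. The first integral in (19) shows that the limit is homogeneous of degree $1/2$. The second shows that it attains equality in Wirtinger's inequality. In polar coordinates it is therefore

$$\kappa\sqrt r\,\big|\cos\tfrac12(\phi-\phi_0)\big|, \tag{21}$$

and $\kappa>0$ by (20). Its zero set is a half-line.

If $\max(-v,0)$ were also nonzero, a common subsequence would yield two functions of the form (21) with zero product. This is impossible. Hence $v=w$ and $q\ge0$. The bound (17) holds for $q$, and (18) gives

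$$W(\mu)=I(\mu)+2I(q,\mu). \tag{22}$$

*Step 5: $K$ has finitely many leaves.* Let $p\to\infty$ in $K$ and put $R=|p|$. Along a subsequence, $p/R$ tends to a zero of (21), near which (21) is Lipschitz. For fixed $r$ and small $\varepsilon$, monotonicity and (20) give

$$D_p(r)/r\le D_p(\varepsilon R)/(\varepsilon R)\le C\varepsilon+o(1).$$

So $Y(p+\cdot)\to0$ locally uniformly. Every limit of $v(p+\cdot)$ is then bounded and subharmonic, hence constant. Thus $q(p)\to0$, and (14) proves the claim.

Choose a largest family of disjoint rays in $K$, say $J\ge1$ of them. Each remaining piece of $K$ is finite, and it either contains a leaf or joins two of these rays. Since $K$ has no cycles, only finitely many links lie outside the rays.

*Step 6: There is one ray, with an axial direction.* Let the integer $R$ tend to infinity along a subsequence giving a limit (21). Write its zero set as $\{-t\zeta:t\ge0\}$, with $\|\zeta\|_1=1$. By symmetry assume $\zeta_1\ge\zeta_2\ge0$. The measures $R^{-1/2}\sum q(p)\delta_{p/R}$ converge to the Laplacian $q_\infty$ of (21), which has density proportional to $t^{-1/2}$ on this half-line.

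Let $S$ consist of the links of $K$ in $\|p\|_1\le R$. The nodes common to $S$ and $K\setminus S$ lie on $\|p\|_1=R$, within $o(R)$ of $-R\zeta$. Join them by a staircase of length $o(R)$, and let $p^\circ$ be one of them. Let $S'$ be this staircase together with the segment $[p^\circ,p^\circ+R\mathbf e_1]$.

Remove the charges on $S$. Redistribute their total over the nodes $p^\circ+(R-j)\mathbf e_1$, $0\le j\le R$, in proportion to $(j+1)^{-1/2}$. Call the resulting change $\mu$. Lemma 3 ii) gives $|S|\le R+o(R)+W(\mu)$.

After rescaling, the new charges converge to the image of $q_\infty$ under the map $T$ that fixes $-t\zeta$ for $t\ge1$ and sends it to $-\zeta+(1-t)\mathbf e_1$ for $t<1$. By (9) and (22),

$$\frac{W(\mu)}R\to\frac1{2\pi}\iint\log\frac{|z-z'|}{|Tz-Tz'|}\,dq_\infty(z)\,dq_\infty(z'). \tag{23}$$

To justify the limit, replace $a$ by $a-a_R$, as is allowed because $\mu$ is balanced. Both the old and the new charges satisfy (17). So pairs closer than $\varepsilon R$ contribute $O(R\sqrt\varepsilon\log(1/\varepsilon))$, and nodes beyond $R/\varepsilon$ contribute $O(R\sqrt\varepsilon)$. Weak convergence handles the rest.

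Since $|\zeta|^2\le\zeta_1\le1$, we have $|s\mathbf e_1+s'\zeta|\ge(s+s')|\zeta|$ for $s,s'\ge0$. Hence $T$ decreases no distance. If $\zeta\ne\mathbf e_1$, it strictly increases the distances between moved points.

Thus $\limsup|S|/R\le1$, strictly unless $\zeta=\mathbf e_1$. But $|S|\ge JR-O(1)$. We conclude that $J=1$, $\zeta=\mathbf e_1$, and $|S|=R+o(R)$.

This argument applies to every subsequence. So the directions of distant nodes of $K$ accumulate only at the four axial directions, and, the ray being connected, they converge to one of them. Together with the length estimate, this shows that after a rotation the successive nodes of the ray satisfy

$$p_j=-j\mathbf e_1+o(j). \tag{24}$$

*Step 7: $K$ is a straight half-line.* We now know that $K$ is a tree consisting of a ray and finitely many other nodes. The *parent* of a node is its neighbor on the way to infinity. Define the level $\ell$ to increase by one from each node to its parent, with minimum zero. Choose the ray so that $\ell(p_j)=j$ for all $j\ge0$, and let $X$ be the number of nodes off it.

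Call two nodes *unrelated* if neither descends from the other. For such a pair, $i,j\ge1$ denote their distances to their first common ancestor. The symbol $\sum'$ stands for the finite sum over ordered unrelated pairs. If $p,p'$ are at distance $l$ in the tree, put

$$E(p,p')=a_l-a(p-p').$$

This is nonnegative by Lemma 1.

We first choose where to cut the tree. The two sequences $-(p_j)_1\pm(p_j)_2$ have steps $\pm1$ and equal $j+o(j)$. For each of them, the times of last visit to the successive integers have density one. So there are arbitrarily large $N$ for which

$$p_j-p_N\in\{(-s,t):|t|\le s\}\qquad\text{for all }j\ge N. \tag{25}$$

For such $N$, let $S$ be the subtree of levels at most $N$, and let $S'=[p_N,p_N+(N+X)\mathbf e_1]$. Both have $N+X$ links. Give index $k$ to the node $p_N+(N-k)\mathbf e_1$.

Let $T$ send each node $p$ of $S$ to the node of index $\ell(p)$, and fix the other nodes of $K$. Write $Tq$ for the transported charge. Fix a balanced sequence $\nu$ supported in $k\ge-X$, and place it on $S'$ according to the indexes. For large $N$, Lemma 3 ii) with $\mu=Tq-q+\nu$ gives

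$$0\le\sum_{p,p'}q(p)q(p')\,[a(p-p')-a(Tp-Tp')]+I(\nu)+2I(Tq,\nu). \tag{26}$$

Suppose that $\ell(p)=N-l$ and that $p'=p_N+(-s,t)$ has level above $N$. Then $\|p-p_N\|_1\le l$ and $Tp-p'=(l+s,-t)$. By (25) and Lemma 1, this pair contributes a nonpositive term. For two nodes of $S$, the bracket equals $-E(p,p')$, plus $a_{i+j}-a_{|i-j|}$ if they are unrelated.

Put $b_k=\sum_{\ell(p)=k}q(p)$. This sequence satisfies the hypothesis of Lemma 2, by (17). By (24), the nodes $p_j$ with $j>N$ are at distance at least $j/2$ from the support of $\nu$. Their contribution to $I(Tq,\nu)$ is $O(\sum_{j>N}b_j/j)=o(1)$. Letting $N\to\infty$ in (26) yields

$$\sum_{p,p'}q(p)q(p')E(p,p')\le{\sum}'q(p)q(p')\,(a_{i+j}-a_{|i-j|})+I(\nu)+2I(b,\nu). \tag{27}$$

It remains to choose $\nu$. For each node $o$ of $K$, define the filtered charge

$$M(o)=\sum_pc_{\ell(o)-\ell(p)}\,q(p),$$

where $p$ ranges over $o$ and its descendants. Then $m=c*b$ satisfies $m_k=\sum_{\ell(o)=k}M(o)$.

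List all the numbers $M(o)$ in order of increasing level, as $m'_{-X},m'_{-X+1},\dots$. For large $k$ we have $m'_k=m_k$, and $g=m'-m$ is balanced. By Lemma 2 ii), the last two terms of (27) can be made to converge to

$$\|g\|^2+2\langle m,g\rangle=\sum_k\big[(m'_k)^2-m_k^2\big]=-\sum_{\substack{o\ne o'\\ \ell(o)=\ell(o')}}M(o)M(o')=-{\sum}'q(p)q(p')\,G_{ij}.$$

For the last equality, two unrelated nodes have distinct ancestors of equal level exactly at the $\min(i,j)$ levels preceding their first common ancestor. Consequently

$$\sum_{p,p'}q(p)q(p')E(p,p')+{\sum}'q(p)q(p')\,\big[G_{ij}-a_{i+j}+a_{|i-j|}\big]\le0. \tag{28}$$

Every term is nonnegative, so every term vanishes. Two distinct leaves would give a positive term, by (12) and (14). Hence $K$ is just the ray.

Furthermore, $q(p_0)\ge1$, and $q(p_j)>0$ for infinitely many $j$ because $q_\infty\ne0$. For these $j$, (28) gives $a(p_j-p_0)=a_j$. By Lemma 1, the first $j$ links are aligned. After an isometry, $K=K^*$.

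*Step 8: The amplitude.* Regard $q$ as a sequence and put $m=c*q$. Since $v=0$ on $K^*$, we have $I(q,\nu)=0$ for every balanced $\nu$ supported in $k\ge0$. Lemma 2 ii) shows that $m_k=m_0=\gamma q_0>0$ for all $k\ge0$.

Let $\pi_N$ be the uniform probability on $\{1,\dots,N\}$. We apply Lemmas 2 ii) and 3 ii) twice.

- Add one link at the tip and take $g=m_0(\delta_{-1}-\pi_N)$. This gives $-1\le-m_0^2(1-1/N)$.
- Remove the last link and take $g=m_0(\pi_N-\delta_0)$. Then $\nu_0=-q_0$, as Lemma 3 requires, and $1\le m_0^2(1+1/N)$.

Letting $N\to\infty$ gives $m_0=1$. So the generating function of $q$ is $1/[(1-z)c(z)]$, which is (5). By (18), $v=V$. By (14), the jumps converge in modulus to the partial sums of $q^*$. This is alternative b). ∎

### B. Proofs of Theorems 1 and 2

If Theorem 1 failed, there would be counterexamples with $\eta_n\to0$. Move the offending link to a fixed position. Either alternative of Proposition 2 then gives a contradiction.

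For Theorem 2, argue in the same way, with the end at the origin. The jump there is at most the sum of the moduli of the other three differences, so it lies between $\theta$ and $3\theta$. This excludes a). In b), the origin must correspond to the unique leaf of $K^*$. If the border stayed at bounded distance, reflection would produce a second leaf. ∎

## Appendix D: Proofs Relevant to Section IV

### A. Proof of Theorem 3

We find an end in an inpainting problem and then convert that problem into denoising.

Fix an integer $k\ge2$, a number $\delta\in(0,1)$, and an integer $L\ge16/\delta^2$. For an integer $\lambda\ge k$, put

$$N=L\lambda,\qquad h=\sqrt{N/2},\qquad\beta=(1-\delta)^2,\qquad\Omega=[0,2kN]\times[-3N,3N].$$

For $w=1,\dots,2N$, *block* $w$ consists of the $k$ columns with abscissas in $[k(w-1),kw]$. Let $H$ be the wedge formed by the rectangles $[k(w-1),kw]\times[-w,w]$. Outside $H$, set $g=h$ above the horizontal axis and $g=-h$ below it. Consider

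$$\mathcal F(u)=\lambda^{-2}\sum_{i\text{ outside }H}(u_i-g_i)^2+\sum_e\min\{1,du(e)^2\}.$$

By truncation, $\mathcal F$ has a minimizer $\hat u$ with values in $[-h,h]$. Its jumps form no cycle in $H$: a constant shift of the enclosed pixels would cancel one jump without increasing any other term.

*Upper bound.* For $t\ge0$ let

$$f(s,t)=1-\chi(s)(1-kt/s)_+,\qquad\chi(s)=\min\{1,(s-k+1)_+\}.$$

Give the value $h\operatorname{sgn}(t)f(s,|t|)$ to the pixel centered at $(Ns,Nt)$. This image equals $g$ outside $H$. Bound the cost of the first $kN$ links of the axis by one each, and all other costs by the squared differences. Direct integration over $0<s<2k$, $t>0$ gives

$$\iint f_t^2=k\log2+\tfrac13+O(1/k),\qquad\iint f_s^2=\tfrac13+O(1/k).$$

Passing to the limit in the Riemann sums,

$$\limsup_{\lambda\to\infty}\mathcal F(\hat u)/N\le k(1+\log2)+\tfrac23+O(1/k). \tag{29}$$

*Lower bound in the absence of ends.* Suppose that $\hat u$ has no end. Define the *cost* of a row or column as half of its data terms plus the terms for the differences between its consecutive pixels. These costs add up to $\mathcal F(\hat u)$. Assign to block $w$ its $k$ columns and the two rows with heights in $\pm[w-1,w]$.

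Each column of block $w$ falls under at least one of the following cases.

1) *Its top or bottom pixel in $H$ differs from $h$ or $-h$, respectively, by more than $\delta h$.* Then the column costs at least one. If $w>\lambda$, so does the row through that pixel.

   Indeed, each of these lines has $\lambda$ pixels outside $H$, carrying the relevant datum, within $2\lambda$ steps. If its cost were below one, it would contain no jump, and one of those pixels would be within $\sqrt{2\lambda}$ of its datum. The Cauchy–Schwarz inequality would give $\delta h<2\sqrt{2\lambda}$, contrary to the choice of $L$.

2) *Two of its pixels in $H$ are separated by a jump.* The column again costs at least one. Follow the jumps from that link, starting to the right. There are no ends or cycles, so the path reaches $\partial H$.

   If it arrives at a height of modulus at least $w$, it has crossed one of the two rows of the block, which then costs at least one. Otherwise it arrives either on the right side of $\Omega$, or at an abscissa at most $k(w-1)$. In the latter case it has crossed the column again, and the column costs at least two.

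3) *Neither of these occurs.* Then the column costs at least $[2h(1-\delta)]^2/(2w-1)\ge\beta N/w$.

In all cases the column costs at least $\min\{1,\beta N/w\}$. If a path in case 2) starts in a block with $w\le\beta N$ and reaches the right side of $\Omega$, then every column of $\Omega$ costs at least one. In that event $\mathcal F(\hat u)\ge2kN$.

Otherwise, the three cases show that each block $w>\lambda$ costs at least $\min\{k+1,k\beta N/w\}$. For $w\le\lambda$ the same bound holds after subtracting one. Hence

$$\frac{\mathcal F(\hat u)}N\ge\min\Big\{2k,\ \int_0^2\min\{k+1,k\beta/t\}\,dt-\frac1L\Big\}-o(1). \tag{30}$$

As $\delta\to0$, the second entry tends to $k(1+\log2)+k\log(1+1/k)$. Since $k\log(1+1/k)\to1>\frac23$, we can fix $k$ large and then $\delta$ small so that (30) contradicts (29). Thus $\hat u$ has an end for every large $\lambda$.

*Passage to denoising.* Extend $g$ to $H$ by setting $g=\hat u$ there. Put

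$$\theta=\frac1{2h},\qquad\alpha=\lambda^2\theta^2=\frac{\lambda}{2L},\qquad y=\tfrac12+\theta g.$$

Then $y$ takes values in $[0,1]$. For $A=I$,

$$\alpha^{-1}\mathcal E\big(\tfrac12+\theta u,\,y\big)=\mathcal F(u)+\lambda^{-2}\sum_{i\text{ in }H}(u_i-\hat u_i)^2.$$

Both terms are minimal at $\hat u$. So $\frac12+\theta\hat u$ is a global minimizer, and it has an end. ∎

## References

[1] M. Nikolova, "Thresholding implied by truncated quadratic regularization," *IEEE Trans. Signal Processing*, vol. 48, 2000.

[2] A. Blake and A. Zisserman, *Visual Reconstruction*. Cambridge, MA: MIT Press, 1987.

[3] M. Nikolova, "Analysis of the recovery of edges in images and signals by minimizing nonconvex regularized least-squares," *Multiscale Model. Simul.*, vol. 4, pp. 960–991, 2005.

[4] M. Fornasier and R. Ward, "Iterative thresholding meets free discontinuity problems," arXiv:0901.2605, 2009.

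[5] A. Chambolle, "Image segmentation by variational methods: Mumford and Shah functional and the discrete approximations," *SIAM J. Appl. Math.*, vol. 55, pp. 827–863, 1995.

[6] A. Bonnet, "On the regularity of edges in image segmentation," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 13, pp. 485–528, 1996.

[7] A. Bonnet and G. David, "Cracktip is a global Mumford–Shah minimizer," *Astérisque*, vol. 274, 2001.

[8] F. Deangelis, "Solution of the Mumford–Shah conjecture," arXiv:2609.26732, 2026.

[9] OpenAI, "Interior regularity of planar Mumford–Shah minimizers," preprint, github.com/openai/math, 2026.

[10] L. I. Slepyan, *Models and Phenomena in Fracture Mechanics*. Berlin: Springer, 2002.

[11] R. W. Kenyon and D. B. Wilson, "The Green's function on the double cover of the grid and application to the uniform spanning tree trunk," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, pp. 1841–1868, 2020.

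[12] M. Buze, T. Hudson, and C. Ortner, "Analysis of an atomistic model for anti-plane fracture," arXiv:1810.05501, 2018.

[13] J. Qian, "A computer-assisted proof of one-cell snaking and lattice trapping for a nonlinear square lattice," arXiv:2611.33208, 2026.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

[15] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge Univ. Press, 2010.

[16] R. Courant, K. Friedrichs, and H. Lewy, "Über die partiellen Differenzengleichungen der mathematischen Physik," *Math. Ann.*, vol. 100, pp. 32–74, 1928.
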